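\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title[Optimality of Multi-Level Grids]{On the Optimality of Multi-Level Grids for Deterministic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-level methods for finite horizon optimal control refine the grid in nested neighborhoods of the optimal trajectories. These are the sublevel sets of the gap $\Delta$ between the optimal value and the sum of the forward and backward value functions. We ask whether such grids are the best possible for each individual problem. The cost is the number of points of space-time at which a deterministic method must evaluate a time dependent running reward to guarantee a precision $\eps$ on the optimal value.
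For $d$-dimensional problems with $C^{1,1}$ data and Hamiltonian, Filippov's convexity condition and inactive state constraints, the answer is positive. Up to factors $C^d$, the least number of evaluations is the normalized space-time integral of $(\Delta+\eps)^{-(d+1)/2}$, and a multi-level method attains it in arithmetic operations too.
For arbitrary bounded dynamics and rewards of smoothness $s\in[1,2]$, nested grids lose at most a factor of order $\eps^{-(d+1)/(s(s+1))}$. For $\dot x=u$ with a quadratic control cost and inactive constraints, the exponent drops to $(d+1)(2-s)/(s(s+2))$. When $d\geq 3$, both exponents are attained, on problems depending on $\eps$, however the sublevel sets are chosen.
\end{abstract}

\maketitle

\section{Introduction}
We study how many grid points are needed to compute the optimal value $v^*$ of a deterministic control problem in finite horizon. Dynamic programming leads to a Hamilton-Jacobi-Bellman equation, whose discretization on a regular grid has a cost exponential in the dimension $d$. Max-plus methods \cite{FM00,AGL08,Mc07} reduce this cost for some structured problems, but approximating a value function on the whole domain remains expensive in general \cite{GMQ11}.

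When only $v^*$ is wanted, much of the grid can be discarded. Akian, Gaubert and Liu \cite{AGL23} use the forward and backward value functions $v_\rightarrow,v_\leftarrow$ to form the neighborhoods of the optimal trajectories
\[
\Od_\eta=\{\Delta<\eta\},\qquad \Delta=v^*-v_\rightarrow-v_\leftarrow ,
\]
and place finer grids in smaller neighborhoods. For regular and strongly concave value functions, they obtain the complexity bound $O(C^d/\eps)$, in a model where short horizon problems are solved at unit cost. The same principle is applied to minimum time problems in \cite{AGL23b}. These are upper bounds. They leave open whether a grid of a different shape could be much smaller.

In this paper, we ask whether the neighborhoods $\Od_\eta$ measure the intrinsic difficulty of a control problem. We compare nested grids, problem by problem, with the smallest set of points of space-time at which the running reward must be known in order to guarantee $v^*$ up to $\eps$. The reward has smoothness $s\in[1,2]$, where $s=1$ means Lipschitz and $s=2$ means $C^{1,1}$.

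We show that the answer depends on how fast near-optimal trajectories can merge. Suppose first that the data and the Hamiltonian are $C^{1,1}$, that Filippov's convexity condition holds, and that the state constraint is inactive (Assumption~\ref{as:reg}). No concavity in the state and no uniqueness of the optimal trajectory is required. Then nested grids are optimal, and the complexity of each problem is, up to factors $C^d$,
\begin{equation}\label{eq:I}
\I(\eps)=\frac1{\omega_{d+1}}\int_0^T\!\!\int_X\frac{dx\,dt}{(\Delta(x,t)+\eps)^{(d+1)/2}}\ ,
\end{equation}
where $\omega_k$ is the volume of the unit ball of $\R^k$. The lower bound counts evaluations, whereas the upper bound also counts arithmetic operations (Theorems~\ref{th:formula} and~\ref{th:complexity}). If moreover the value functions are strongly concave, this gives $C^d\eps^{-1/2}$ operations, without a short horizon oracle, and the exponent $1/2$ is optimal.

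For arbitrary bounded dynamics, the standard nested grid exceeds the smallest grid by at most a factor $C^d\eps^{-(d+1)/(s(s+1))}$. For $\dot x=u$ with a quadratic control cost and inactive constraints, the factor is at most $C^d\eps^{-(d+1)(2-s)/(s(s+2))}$ (Theorem~\ref{th:loss} and Proposition~\ref{pr:laminar}). Both exponents are sharp for $d\geq3$, even if the thresholds $\eta$ are tuned to the problem (Theorem~\ref{th:sharp}). So optimality fails if one gives up either the regularity of the Hamiltonian in the costate or the $C^{1,1}$ regularity of the reward. The extremal problems depend on $\eps$, but a loss of order $\eps^{-(d-1)/6}$ already occurs on a fixed linear-quadratic problem with bounded controls (Proposition~\ref{pr:lq}).

The closest earlier results concern the certified maximization of a Lipschitz function $F$ of $d$ variables, whose cost is governed by $\int(\max F-F+\eps)^{-d}$. This goes back to Hansen, Jaumard and Lu \cite{HJL91} for $d=1$. It was proved in every dimension, up to a logarithm, by Bachoc, Cesari and Gerchinovitz \cite{BCG21}, and Zhao \cite{Zh26} removed the logarithm. Bounds for individual integrands in quadrature appear in \cite{BDK08}. For finite deterministic decision processes with noisy rewards, Tirinzoni, Al-Marjani and Kaufmann \cite{TAK22} give bounds in terms of the discrete analogue of $\Delta$, which match up to logarithms and the square of the number of time steps. In continuous time, a perturbation of the reward matters only through its integral along a trajectory, and merging trajectories can share their grid points. We control this sharing by approximate versions of Mather's crossing lemma \cite{Ma91}, see also \cite[Ch.~8]{Vi09}.

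Our nested grids are an idealization of those of \cite{AGL23}: they lie in space-time and are built from the exact sets $\Od_\eta$. The lower bounds concern deterministic methods that allow the reward to depend on time.

\section{Optimal control problem, nested grids, certificates}\label{sec:problem}
A \emph{process} $\gamma=(x(\cdot),u(\cdot))$ consists of a measurable control with values in a compact set $U$ and a solution of $\dot x=f(x,t,u)$ on $[0,T]$. It is \emph{admissible} if $x(t)$ stays in a compact set $X\subset\R^d$. We assume that admissible processes exist, and denote by $v^*$ the supremum over them of
\begin{equation}\label{eq:problem}
J(\gamma)=\phi_0(x(0))+\int_0^T\ell(x(t),t,u(t))\,dt+\phi_T(x(T))\ .
\end{equation}
We write $z=(x,t)\in\R^n$, with $n=d+1$. The data are continuous and defined for all $z\in\R^n$, and $f$ is bounded. Norms are Euclidean. After a change of units, \emph{$T=1$, $\|f\|\leq1$, and $X$ is contained in the closed unit ball}. We set $Z=X\times[0,1]$. The graph $z_\gamma(t)=(x(t),t)$ of a process satisfies
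\[
|t-t'|\leq\|z_\gamma(t)-z_\gamma(t')\|\leq\sqrt2\,|t-t'|\ .
\]

Let $v_\rightarrow(x,t)$ be the best reward on $[0,t]$, including $\phi_0$, of a trajectory in $X$ ending at $x$. Let $v_\leftarrow(x,t)$ be the best reward on $[t,1]$, including $\phi_T$, of one starting at $x$. The \emph{gap} of a process is $g(\gamma)=v^*-J(\gamma)$. By concatenation, $\Delta(z)=v^*-v_\rightarrow(z)-v_\leftarrow(z)\in[0,\infty]$ is the infimum of the gaps of the admissible processes through $z$. Hence $\Od_\eta=\{z\in Z\mid\Delta(z)<\eta\}$ is the union of the graphs of the admissible processes of gap less than $\eta$.

Throughout, $s\in[1,2]$ and $0<\eps\leq1$. The letter $C$ denotes constants independent of $\eps$ and, except in Section~\ref{sec:examples}, of $d$. A \emph{dyadic} number is an integer power of $2$. A set is \emph{$r$-separated} if its mutual distances are at least $r$, and an \emph{$r$-net} of $A$ is a maximal $r$-separated subset of $A$. We denote by $P(A,r)$ the largest size of an $r$-separated subset of a bounded set $A\subset\R^n$. Comparing volumes gives
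\begin{equation}\label{eq:doubling}
P(A,r/\lambda)\leq(1+2\lambda)^nP(A,r)\ ,\qquad\lambda\geq1\ .
\end{equation}

\begin{definition}
Let $h_l=2^{-l}$. A \emph{nested grid} is a set $S=S_0\cup\dots\cup S_m$, where $S_l$ is an $h_l$-net of $\Od_{\eta_l}$ and the thresholds $\eta_l\in[0,\infty]$ are arbitrary. It is \emph{standard} if $\eta_0=\infty$, $\eta_l=h_{l-1}^s$ for $l\geq1$, and $m$ is the first index with $h_m^s\leq\eps$.
\end{definition}

For $s=2$, the standard thresholds are those of \cite{AGL23}, up to a constant factor. For a nonempty closed set $S\subset\R^n$, we put
\[
d_S(z)=\min(1,\dist(z,S))\ ,\qquad E_S(\gamma)=\int_0^1d_S(z_\gamma(t))^s\,dt\ .
\]

\begin{definition}
A nonempty finite set $S\subset\R^n$ is an \emph{$\eps$-certificate} if
\begin{equation}\label{eq:cert}
E_S(\gamma)\leq g(\gamma)+\eps\qquad\text{for every admissible }\gamma\ .
\end{equation}
We denote by $N(\eps)$ the smallest size of an $\eps$-certificate.
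\end{definition}

Condition \eqref{eq:cert} says that adding $d_S^s$ to the running reward increases $v^*$ by at most $\eps$. We shall compare $N(\eps)$ with the sums
\[
\Sigma_\sigma(\eps)=\sum_{\rho\text{ dyadic},\ \eps\leq\rho^\sigma\leq1}P(\Od_{\rho^\sigma},\rho)\ \geq 1\ .
\]

\begin{proposition}\label{pr:standard}
A standard nested grid $S$ is an $\eps$-certificate, and $|S|\leq C^d\Sigma_s(\eps)$ for an absolute constant $C$.
\end{proposition}
\begin{proof}
Given an admissible $\gamma$, let $l\leq m$ be the largest index with $g(\gamma)<\eta_l$. The graph of $\gamma$ lies in $\Od_{\eta_l}$, so $E_S(\gamma)\leq h_l^s$. If $l=m$, this is at most $\eps$. Otherwise it equals $\eta_{l+1}\leq g(\gamma)$. Finally $|S_0|\leq C^d$, and $|S_l|\leq5^nP(\Od_{h_{l-1}^s},h_{l-1})$ for $l\geq1$ by \eqref{eq:doubling}.
\end{proof}

\section{Certificates and Number of Evaluations}
We now show that $N(\eps)$ is the cost of the best method for a given problem. Let $\Cs(L)$ be the class of rewards such that, for every $u$, the map $\ell(\cdot,u)$ is $L$-Lipschitz if $s=1$, and has an $(s-1)$-H\"older gradient with constant $L$ if $s>1$. An \emph{evaluation} at $a\in\R^n$ returns $\ell(a,u)$ for all $u$, together with $\nabla_z\ell(a,u)$ if $s>1$. The resulting Taylor polynomial approximates $\ell(z,u)$ within $L\|z-a\|^s$.

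A \emph{method} knows all the data except $\ell$, and chooses its evaluations deterministically and adaptively. It is \emph{reliable} on a class of rewards if, for each reward of the class, it stops and returns an interval of length at most $\eps$ containing $v^*$.

We need two geometric facts about a nonempty finite set $S$. For $R>0$, let $Z_R$ be the set of points $z\in Z$ such that the closed ball $B(z,R)$ contains two points of $S$ at distance at least $R/8$ from each other. The first fact, in the spirit of the linear size bounds of \cite{CK95}, will allow us to sum over scales without losing a logarithm.

\begin{lemma}\label{le:count}
$\sum_{R\text{ dyadic}}P(Z_R,3R)\leq6|S|$.
\end{lemma}
\begin{proof}
Let $Y$ be a largest $4R$-separated subset of $S$. If $z\in Z_R$, there are $a,b\in S\cap B(z,R)$ with $R/8\leq\|a-b\|\leq2R$. One of them is at distance at least $R/16$ from $Y$. Otherwise, their nearest points in $Y$ would be distinct and less than $4R$ apart. Select such a point for each $z$ in a $3R$-separated subset of $Z_R$. The selected points are $R$-separated, so together with $Y$ they form an $R/16$-separated set. Thus $P(Z_R,3R)\leq P(S,R/16)-P(S,4R)$, and the sum telescopes.
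\end{proof}

\begin{lemma}\label{le:cover}
Let $\gamma$ be admissible, and let $R:[0,1]\to[0,1]$ be measurable, with $z_\gamma(t)\notin Z_{R(t)}$ whenever $R(t)>0$. Then $\int_0^1R(t)^s\,dt\leq K_0E_S(\gamma)$, where $K_0=10\cdot32^2$.
\end{lemma}
\begin{proof}
If $R=R(t)>0$, choose a closed interval $I_t\subset[0,1]$ of length $R/2$ containing $t$. Consider the times $t'\in I_t$ with $d_S(z_\gamma(t'))\leq R/16$. The corresponding nearest points of $S$ lie in $B(z_\gamma(t),R)$, so they are less than $R/8$ apart. These times are therefore less than $R/4$ apart, and
\[
\int_{I_t}d_S(z_\gamma(t'))^s\,dt'\geq\frac R4\Big(\frac R{16}\Big)^s\ .
\]
By Vitali's covering lemma, there is a countable disjoint subfamily $(I_{t_j})$ such that each $I_t$ meets some $I_{t_j}$ with $R(t)\leq2R(t_j)$. Then $t$ belongs to the interval concentric with $I_{t_j}$ and five times as long. Hence $\int_0^1R^s\leq\sum_j\frac52R(t_j)(2R(t_j))^s\leq10\cdot32^sE_S(\gamma)$.
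\end{proof}

It follows that the coefficient of $E_S$ in \eqref{eq:cert} affects $N(\eps)$ only by a factor $C^d$.

\begin{lemma}\label{le:refine}
For $0<\theta\leq1$, there is a set $S'$ with $|S'|\leq(C/\theta)^n|S|$, such that $\dist(\cdot,S')<1$ on $Z$ and $E_{S'}(\gamma)\leq\theta E_S(\gamma)$ for every admissible $\gamma$.
\end{lemma}
\begin{proof}
Let $\delta=\theta/(2K_0)$. Take for $S'$ the union of a $\delta$-net of $Z$ and of $\delta R$-nets of the sets $Z_R$, for dyadic $R<1$. The bound on $|S'|$ follows from \eqref{eq:doubling} and Lemma~\ref{le:count}. For $z\in Z\setminus S'$, let $R<1$ be the dyadic number with $\delta R\leq d_{S'}(z)<2\delta R$. Then $z\notin Z_R$. Lemma~\ref{le:cover} gives $E_{S'}\leq(2\delta)^sK_0E_S\leq\theta E_S$.
\end{proof}

We also need a smooth version of $d_S^s$, obtained from the regularization of Lasry and Lions \cite{LL86}.

\begin{lemma}\label{le:bump}
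There is an absolute constant $\kappa$ such that, for every nonempty closed $F\subset\R^n$, some $\kappa$-Lipschitz function $\psi_F\in\Cs(\kappa)$ of $z$ alone satisfies $d_F^s\leq\psi_F\leq2d_F^s$.
\end{lemma}
\begin{proof}
Let $\chi(z)=\sup_w\{d_F(w)^2-2\|z-w\|^2\}$. Since $d_F$ is $1$-Lipschitz, $d_F^2\leq\chi\leq2d_F^2$. The function $\chi+2\|\cdot\|^2$ is convex. The function
\[
\chi(z)-2\|z\|^2=\sup_w\big\{(d_F(w)^2-\|w\|^2)-\|w-2z\|^2\big\}
\]
is concave, as a partial supremum of a jointly concave function. So $\nabla\chi$ is $4$-Lipschitz, and $\chi\geq0$ gives $\|\nabla\chi\|^2\leq8\chi\leq16d_F^2$. Put $\psi_F=\chi^{s/2}$. Outside $F$, we have $\|\nabla\psi_F\|\leq4d_F^{s-1}$, and $\nabla\psi_F$ has local Lipschitz constant at most $Cd_F^{s-2}$. The first bound shows that $\psi_F$ is Lipschitz. For $s>1$, the H\"older estimate between $z$ and $z'$ follows from the second bound if $\|z-z'\|\leq d_F(z)/2$, and from the first one otherwise.
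\end{proof}

\begin{proposition}\label{pr:eval}
Let $\ell\in\Cs(L_0)$ and $L>L_0$. There is $C=C(L_0,L)$ such that:
\begin{itemize}
\item[(i)] Every method reliable on $\Cs(L)$ makes at least $C^{-d}N(\eps)$ evaluations on $\ell$. If $L\geq L_0+\kappa$, its evaluation points form an $\eps$-certificate.
\item[(ii)] Some method reliable on $\Cs(L)$ makes at most $C^dN(\eps)$ evaluations on $\ell$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We use the classical adversary argument \cite{TWW88}. Let $S$ be the set of evaluation points, which is nonempty, and let $c=\min(1,(L-L_0)/\kappa)$. The reward $\ell+c\psi_S$ belongs to $\Cs(L)$ and gives the same answers on $S$. Its optimal value is thus at most $v^*+\eps$, so $cE_S\leq g+\eps$. Apply Lemma~\ref{le:refine} with $\theta=c$.

(ii) By Lemma~\ref{le:refine}, there is a set $S$ of size at most $C^dN(\eps)$ with $d_S=\dist(\cdot,S)$ on $Z$ and $4LE_S\leq g+\eps$. A reward of $\Cs(L)$ giving the same answers as $\ell$ on $S$ changes each $J(\gamma)$ by at most $(g(\gamma)+\eps)/2$. Its optimal value is then within $\eps/2$ of $v^*$. The method evaluates on $S$ and stops if it receives these answers. Otherwise it uses a sufficiently fine regular grid.
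\end{proof}

The method in (ii) is tailored to $\ell$. So a bound in terms of $N(\eps)$ is a comparison with every reliable method, including those designed for the problem at hand.

\section{Non-Crossing of Trajectories and Size of Nested Grids}
The next definition bounds the speed at which near-optimal trajectories merge or separate. A smaller $\sigma$ means that nearby trajectories stay together for longer.

\begin{definition}
Let $s\leq\sigma\leq s+1$. The problem is \emph{$\sigma$-laminar}, with constant $M\geq1$, if the following holds for every $0<\rho\leq1/M$. The set $\Od_{\rho^\sigma}$ is covered by the graphs of a family $\mathcal E_\rho$ of admissible processes of gap less than $\rho^\sigma$. Any two trajectories $x,y$ of this family satisfy
\begin{equation}\label{eq:laminar}
\max_{t\in I}\|x(t)-y(t)\|\leq M\big(\|x(t_0)-y(t_0)\|+\rho\big)
\end{equation}
for every closed interval $I\subset[0,1]$ of length at most $\rho^{\sigma-s}/M$, and every $t_0$ in the middle third of $I$.
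\end{definition}

\begin{theorem}\label{th:loss}
If the problem is $\sigma$-laminar with constant $M$, then there is $C=C(M)$ such that
\begin{equation}\label{eq:lower}
\Sigma_\sigma(\eps)\leq C^dN(\eps)\ ,
\end{equation}
and every standard nested grid $S$ satisfies
\begin{equation}\label{eq:loss}
|S|\leq C^d\,\eps^{-n(1/s-1/\sigma)}\,N(\eps)\ .
\end{equation}
\end{theorem}
\begin{proof}
Let $S^*$ be a smallest $\eps$-certificate, and define the sets $Z_R$ from $S^*$. Let $K$ be the smallest dyadic number with $K\geq24K_0M$. The terms of $\Sigma_\sigma$ with $\rho>1/K$ sum to at most $C^d$. Fix any other $\rho$ in the sum, and put
\[
\eta=\rho^\sigma\geq\eps\ ,\qquad\tau=\rho^{\sigma-s}/M\in[\rho/M,1]\ ,\qquad R=K\rho\leq1\ .
\]
By Lemma~\ref{le:count}, \eqref{eq:lower} will follow from $P(\Od_\eta,\rho)\leq C^dP(Z_R,3R)$.

Divide $[0,1]$ into equal intervals of length between $\tau/2$ and $\tau$. For each of these intervals $I$, choose a maximal family of trajectories $x_1,\dots,x_{p_I}$ of $\mathcal E_\rho$ with $\max_I\|x_i-x_j\|\geq3M\rho$ for $i\neq j$. By \eqref{eq:laminar},
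\begin{equation}\label{eq:apart}
\|x_i(t)-x_j(t)\|\geq2\rho\qquad\text{on the middle third of }I\ ,
\end{equation}
so the family is indeed finite. By maximality, the part of $\Od_\eta$ with $t\in I$ is covered by $p_I$ tubes of radius $3M\rho$. Each tube is covered by at most $2M\tau/\rho$ balls of radius $(3M+2)\rho$. Therefore
\begin{equation}\label{eq:tubes}
P(\Od_\eta,\rho)\leq C^d\,\frac\tau\rho\sum_Ip_I\ .
\end{equation}

Each chosen process satisfies $E_{S^*}\leq2\eta=2M\tau\rho^s$. Apply Lemma~\ref{le:cover} to the function equal to $R$ when the graph is outside $Z_R$, and to $0$ otherwise. The time spent outside $Z_R$ is at most $2K_0M\tau/K^s\leq\tau/12$. The middle third of $I$ has length at least $\tau/6$. So it contains a $\rho$-separated set of at least $\tau/(24\rho)$ times at which the graph is in $Z_R$.

Collect the corresponding points of $Z_R$, for all intervals and all chosen processes. Two points coming from the same interval are at least $\rho$ apart. For distinct processes, this follows from \eqref{eq:apart} and from
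\[
\|x_i(t)-x_j(t)\|\leq\|x_i(t)-x_j(t')\|+|t-t'|\ .
\]
Two points coming from distinct intervals have times at least $\tau/3\geq\rho/(3M)$ apart. Hence
\[
\frac{\tau}{24\rho}\sum_Ip_I\leq P\big(Z_R,\rho/(3M)\big)\leq C^dP(Z_R,3R)\ .
\]
Together with \eqref{eq:tubes}, this proves \eqref{eq:lower}.

Now let $h$ be dyadic with $\eps\leq h^s\leq1$, and let $\rho$ be the smallest dyadic number with $\rho^\sigma\geq h^s$. Then $1\leq\rho/h\leq2\eps^{1/\sigma-1/s}$, and \eqref{eq:doubling} gives $P(\Od_{h^s},h)\leq(3\rho/h)^nP(\Od_{\rho^\sigma},\rho)$. Each $\rho$ arises from at most two values of $h$, since $\sigma\leq2s$. Summing over $h$ and using Proposition~\ref{pr:standard}, we obtain \eqref{eq:loss}.
\end{proof}

A quadratic control cost slows down merging, even when the reward is rough.

\begin{assumption}\label{as:quad}
The set $U$ is the closed unit ball of $\R^d$, $f(z,u)=u$, and $\ell(z,u)=V(z)-\|u\|^2$ with $V\in\Cs(L)$. The constraints are inactive, in the sense that every Lipschitz curve $x:[0,1]\to\R^d$, with $u=\dot x$, has reward at most $v^*$.
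\end{assumption}

\begin{proposition}\label{pr:laminar}$ $
\begin{itemize}
\item[(i)] Every problem is $(s+1)$-laminar with $M=2$. Thus \eqref{eq:loss} holds with the factor $\eps^{-(d+1)/(s(s+1))}$.
\item[(ii)] Under Assumption~\ref{as:quad}, the problem is $(1+s/2)$-laminar with $M=\max(16,\sqrt{48L})$. Thus \eqref{eq:loss} holds with the factor $\eps^{-(d+1)(2-s)/(s(s+2))}$.
\end{itemize}
\end{proposition}
\begin{proof}
We take for $\mathcal E_\rho$ all the admissible processes of gap less than $\eta=\rho^\sigma$. Then (i) follows from $\|f\|\leq1$.

For (ii), we exchange pieces of trajectories, as in Mather's argument. Let $I=[a,b]$ have length $\lambda>0$, and put
\[
q=\frac{x+y}2\ ,\quad w=\frac{x-y}2\ ,\quad w_0=w(t_0)\ ,\quad W=\max_I\|w\|\ ,\quad Q=\int_I\|\dot w\|^2\ .
\]
Let $\tilde w$ be affine on $I$, with $\tilde w(a)=w(a)$ and $\tilde w(b)=\pm w(b)$. We choose the sign so that $\tilde w(a)\cdot\tilde w(b)\geq0$. The curves $q+\tilde w$ and $q-\tilde w$ extend to $[0,1]$ by using each piece of $x$ and $y$ outside $I$ exactly once. Their total reward is at most $2v^*$, whereas that of $x$ and $y$ exceeds $2v^*-2\eta$. We have $\|\tilde w\|\leq W$, and $|V(q+e,t)+V(q-e,t)-2V(q,t)|\leq2L\|e\|^s$ for every vector $e$. The parallelogram identity then gives
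\[
Q\leq\frac{\|w(a)\|^2+\|w(b)\|^2}\lambda+\eta+2L\lambda W^s\ .
\]
Since $t_0$ is in the middle third, the Cauchy-Schwarz inequality yields
\[
\|w(a)-w_0\|^2+\|w(b)-w_0\|^2\leq\tfrac23\lambda Q\ .
\]
Using $(\alpha+\beta)^2\leq\frac54\alpha^2+5\beta^2$, we get $\|w(a)\|^2+\|w(b)\|^2\leq\frac56\lambda Q+10\|w_0\|^2$. Consequently,
\[
W^2\leq2\|w_0\|^2+2\lambda Q\leq122\|w_0\|^2+12\lambda\eta+24L\lambda^2W^s\ .
\]
As $\lambda\leq\rho^{1-s/2}/M$, we have $\lambda\eta\leq\rho^2$ and $24L\lambda^2W^s\leq\frac12\rho^{2-s}W^s\leq\frac12(\rho^2+W^2)$. Hence $W\leq16\|w_0\|+5\rho$, which implies \eqref{eq:laminar}.
\end{proof}

\section{Regular Hamiltonians and Computational Complexity}
In this section, $s=2$. The Hamiltonian is $H(z,p)=\max_{u\in U}\{p\cdot f(z,u)+\ell(z,u)\}$.

\begin{assumption}\label{as:reg}
There are $\Lambda\geq1$ and $0<\bar\eta\leq1$ such that:
\begin{itemize}
\item[(a)] The maps $f(\cdot,u)$, $\ell(\cdot,u)$, $\phi_0$ and $\phi_T$ are differentiable, and their derivatives are bounded by $\Lambda$ and $\Lambda$-Lipschitz.
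\item[(b)] $H$ is differentiable, and $\nabla H$ is $\Lambda(1+b)^2$-Lipschitz on $\{\|p\|\leq b\}$, for every $b>0$.
\item[(c)] The sets $\{(f(z,u),r)\mid u\in U,\ r\leq\ell(z,u)\}$ are convex.
\item[(d)] Every process with $J(\gamma)>v^*-\bar\eta$ is admissible.
\end{itemize}
\end{assumption}

Conditions (a)--(c) hold when $U$ is convex, $f$ is affine in $u$, $\ell$ is uniformly strongly concave in $u$, and the data have bounded first and second derivatives. Indeed, the maximizer in $H$ is then unique and locally Lipschitz. Active control constraints and underactuated systems are thus allowed. The constants below depend only on $\Lambda$ and $\bar\eta$, and so, through our choice of units, on the horizon.

Given a control $u$, a time $t$ and $\xi\in\R^d$, consider the trajectory driven by $u$ which passes through $\xi$ at time $t$. Let $A_u^t(\xi)$ be its reward on $[0,t]$, including $\phi_0$, and $B_u^t(\xi)$ its reward on $[t,1]$, including $\phi_T$. By (a) and Gronwall's lemma, the gradients of these functions are bounded by $C$ and $C$-Lipschitz. By (d), no process has reward greater than $v^*$. So, for any two controls $u,u'$,
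\[
G_{uu'}^t:=v^*-A_u^t-B_{u'}^t\geq0\qquad\text{on }\R^d\ .
\]
Being nonnegative with a Lipschitz gradient, each of these functions $G$ satisfies
\begin{equation}\label{eq:sqrt}
\|\nabla G\|\leq C\sqrt G\ ,\qquad\text{so that $\sqrt G$ is $C$-Lipschitz.}
\end{equation}

If $u$ attains the maximum in $H(z,p)$, then $H$ and $p\cdot f+\ell$ have the same gradient at $(z,p)$. In particular $H_p(z,p)=f(z,u)$. We call a process $(x,u)$ \emph{extremal} if, for almost every $t$, we have $\dot x(t)=H_p(x(t),t,p)$ with $p=-\nabla A_u^t(x(t))$ or $p=\nabla B_u^t(x(t))$. The next result is a quantitative form of the Lipschitz graph property of weak KAM theory \cite{Ma91,Fa08}.

\begin{proposition}\label{pr:graph}
Under Assumption~\ref{as:reg}, the trajectories $x,y$ of two extremal processes of gap at most $\eta$ satisfy
\begin{equation}\label{eq:graph}
\max_{[0,1]}\|x-y\|\leq C\Big(\min_{[0,1]}\|x-y\|+\sqrt\eta\Big)\ .
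\end{equation}
Moreover, the problem is $2$-laminar.
\end{proposition}
\begin{proof}
Let $u,u'$ be the two controls. Fix $t$, omit it from the notation, and put $r=\|x-y\|+\sqrt\eta$. We have $G_{uu}(x)\leq\eta$ and $G_{u'u'}(y)\leq\eta$, so $G_{u'u'}(x)\leq Cr^2$ by \eqref{eq:sqrt}. The identity
\[
G_{uu'}+G_{u'u}=G_{uu}+G_{u'u'}
\]
shows that all four functions are at most $Cr^2$ at $x$. Their gradients at $x$ are then at most $Cr$. It follows that the vectors $-\nabla A_u(x)$, $\nabla B_u(x)$, $-\nabla A_{u'}(y)$ and $\nabla B_{u'}(y)$ are within $Cr$ of each other. By (b), $\|\dot x-\dot y\|\leq C(\|x-y\|+\sqrt\eta)$ almost everywhere, and Gronwall's lemma gives \eqref{eq:graph}.

Let now $(\xi,t_1)\in\Od_\eta$ with $\eta\leq\bar\eta$. The maximizations of $A_u^{t_1}(\xi)$ and of $B_u^{t_1}(\xi)$ over $u$ are free endpoint problems without state constraint. We use two classical facts about them \cite{Ce83}. By (c) and Filippov's theorem, the maxima are attained. By Pontryagin's principle, a maximizer $u(t)$ attains the maximum in $H(x(t),t,p(t))$ almost everywhere, with $p(t)=-\nabla A_u^t(x(t))$ before $t_1$ and $p(t)=\nabla B_u^t(x(t))$ after $t_1$. The concatenation of the two maximizers is thus extremal. Its gap is less than $\eta$, so it is admissible by (d). These processes form the required family.
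\end{proof}

\begin{theorem}\label{th:formula}
Under Assumption~\ref{as:reg}, every standard nested grid $S$ satisfies
\[
C^{-d}\,\I(\eps)\leq N(\eps)\leq|S|\leq C^d\,\I(\eps)\ ,
\]
where $\I(\eps)$ is the integral \eqref{eq:I}.
\end{theorem}
\begin{proof}
By Propositions~\ref{pr:standard} and~\ref{pr:graph} and Theorem~\ref{th:loss}, the numbers $N(\eps)$, $|S|$ and $\Sigma_2(\eps)$ agree up to factors $C^d$. Put
\[
\Sigma'=\sum_{h\text{ dyadic},\ h^2\geq\eps}\frac{\vol(\Od_{h^2})}{\omega_nh^n}\ .
\]
Summing the geometric series at each point of $Z$ shows that $\Sigma'$ and $\I(\eps)$ agree up to factors $C^d$. It remains to compare $\Sigma'$ with $\Sigma_2(\eps)$.

Let $z\in\Od_{h^2}$ lie on a process $(x,u)$ of gap less than $h^2$. If $(\xi,t)\in B(z,h/2)$ and $t\in[0,1]$, then $\|\xi-x(t)\|\leq h$. By \eqref{eq:sqrt}, $G_{uu}^t(\xi)<(Kh)^2$ for a dyadic constant $K\geq1$. When $h\leq\bar h:=\sqrt{\bar\eta}/K$, condition (d) gives $(\xi,t)\in\Od_{(Kh)^2}$. So this set contains at least half of the ball $B(z,h/2)$, and
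\begin{equation}\label{eq:volume}
\vol(\Od_{h^2})\leq\omega_nh^nP(\Od_{h^2},h)\leq2^{n+1}\vol(\Od_{(Kh)^2})\ ,\qquad h\leq\bar h\ .
\end{equation}
In both $\Sigma'$ and $\Sigma_2$, the terms with $h>\bar h$ sum to at most $C^d$. They can be absorbed, because $\Sigma_2\geq1$ and, by \eqref{eq:volume}, $\Sigma'\geq\vol(\Od_1)/\omega_n\geq C^{-d}$. The other terms are compared by \eqref{eq:volume}.
\end{proof}

We now give a method attaining this bound without knowing the sets $\Od_\eta$. It is a branch and bound scheme, of the kind used in static optimization \cite{Pe90}, applied to the initial point of the characteristics
\begin{equation}\label{eq:char}
\dot x=H_p(x,t,p)\ ,\quad\dot p=-H_x(x,t,p)\ ,\quad x(0)=\xi\ ,\quad p(0)=-\nabla\phi_0(\xi)\ .
\end{equation}
We start with $h=1$ and with the closed cubes of the lattice of step $1/\sqrt d$ that meet the unit ball. With the constant $C_1$ of Lemma~\ref{le:error} below, we repeat the following steps.

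\emph{Step 1. Propagation.} For the center $\xi$ of each current cube, compute the explicit Euler approximation $(x_k,p_k)_{0\leq k\leq1/h}$ of \eqref{eq:char} with step $h$. With $H_k=H(x_k,kh,p_k)$, set
\[
W_h(\xi)=\phi_0(\xi)+\sum_{k=0}^{1/h-1}\Big(h\,\frac{H_k+H_{k+1}}2-\frac{p_k+p_{k+1}}2\cdot(x_{k+1}-x_k)\Big)+\phi_T(x_{1/h})\ .
\]

\emph{Step 2. Selection.} Let $w_h$ be the largest of these numbers. If $2C_1h^2\leq\eps$, return $[w_h-C_1h^2,w_h+C_1h^2]$. Otherwise, keep the cubes with $W_h(\xi)\geq w_h-2C_1h^2$.

\emph{Step 3. Refinement.} Split each kept cube into $2^d$ cubes, and replace $h$ by $h/2$.

\smallskip
A measurable choice of maximizers in $H$ turns the solution of \eqref{eq:char} into a process $(x,u)$, whose gap we denote by $g(\xi)\geq0$. The functions $p(t)$ and $-\nabla A_u^t(x(t))$ solve the same linear adjoint equation with the same initial value. So they coincide, and this process is extremal. An optimal process exists by Filippov's theorem. By (d) and Pontryagin's principle, it solves \eqref{eq:char} for some $\xi^*\in X$, so that $g(\xi^*)=0$.

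\begin{lemma}\label{le:error}
Under Assumption~\ref{as:reg}, there is $C_1=C_1(\Lambda)$ such that $W_h(\xi)\leq v^*-\frac12g(\xi)+C_1h^2$ for every $\xi$, and $W_h(\xi)\geq v^*-C_1h^2$ if $\|\xi-\xi^*\|\leq h$.
\end{lemma}
\begin{proof}
For a Lipschitz curve $y=(x,p)$, let
\[
\mathcal A(y)=\phi_0(x(0))+\int_0^1\big(H(x,t,p)-p\cdot\dot x\big)\,dt+\phi_T(x(1))\ .
\]
Let $y$ be the characteristic starting from a point $\xi'$ with $\|\xi'-\xi\|\leq h$, so that $\mathcal A(y)=v^*-g(\xi')$. Let $\tilde y=(\tilde x,\tilde p)$ be the Euler polygon starting from $\xi$. Since $\|H_x\|\leq\Lambda(1+\|p\|)$, both costates are bounded by $C$. By (b) and the usual error estimate for Euler's scheme, $\tilde y-y$ and its derivative are bounded by $Ch$. The trapezoidal rule gives $|W_h(\xi)-\mathcal A(\tilde y)|\leq Ch^2$.

Expand $\mathcal A$ at $y$ and integrate by parts. By \eqref{eq:char}, the only first order term left is the terminal one:
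\[
\big|\mathcal A(\tilde y)-\mathcal A(y)-e\cdot(\tilde x(1)-x(1))\big|\leq Ch^2\ ,\qquad e=\nabla\phi_T(x(1))-p(1)\ .
\]
Now $e=-\nabla G_{uu}^1(x(1))$, so $\|e\|\leq C\sqrt{g(\xi')}$ by \eqref{eq:sqrt}. Therefore
\[
|W_h(\xi)-v^*+g(\xi')|\leq Ch\sqrt{g(\xi')}+Ch^2\leq\tfrac12g(\xi')+C_1h^2\ .
\]
It remains to take $\xi'=\xi$, and then $\xi'=\xi^*$.
\end{proof}

\begin{theorem}\label{th:complexity}
Consider a problem satisfying Assumption~\ref{as:reg} with constants $(\Lambda,\bar\eta)$.
\begin{itemize}
\item[(i)] The above method returns an interval of length at most $\eps$ containing $v^*$. It uses at most $C^d\I(\eps)$ real arithmetic operations and evaluations of $H,\phi_0,\phi_T$ and their gradients.
\item[(ii)] Take any method that is reliable on the rewards for which Assumption~\ref{as:reg} holds with constants $(2\Lambda,\bar\eta/2)$, the other data being fixed. On the given problem, it makes at least $C^{-d}\I(\eps)$ evaluations.
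\end{itemize}
\end{theorem}
\begin{proof}
(i) The current cubes have diameter $h$. By Lemma~\ref{le:error} and induction, a cube containing $\xi^*$ is always kept, and $|w_h-v^*|\leq C_1h^2$. This proves correctness. It also shows that the kept centers satisfy $g(\xi)\leq8C_1h^2<(Kh)^2$, for a dyadic constant $K\geq1$.

Since $\omega_dd^{d/2}\leq C^d$, there are at most $C^d$ initial cubes. If $k_h$ cubes are kept at step $h$, the next level costs at most $C^dk_h/h$. The levels with $(Kh)^2>\bar\eta$ contribute at most $C^d$ in total. At any other level, the characteristics of the kept centers are admissible, and their graphs lie in $\Od_{(Kh)^2}$. By \eqref{eq:graph}, there is a constant $K'$ such that two of them starting $K'h$ apart remain $h$ apart at all times. A $K'h$-net of the kept centers has at least $C^{-d}k_h$ points, by a comparison of volumes. Sampling its characteristics at the multiples of $h$ gives
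\[
k_h/h\leq C^dP(\Od_{(Kh)^2},h)\leq C^dP(\Od_{(Kh)^2},Kh)\ .
\]
Cubes are split only when $(Kh)^2>2C_1h^2>\eps$. The total cost is thus at most $C^d\Sigma_2(\eps)$, which is at most $C^d\I(\eps)$ by the proof of Theorem~\ref{th:formula}.

(ii) Let $c=\min(1,\Lambda/\kappa,\bar\eta/4)$. For any finite $S$, adding $c\psi_S$ to $\ell$ adds the same function to $H$, and increases each $J(\gamma)$ by a number in $[0,2c]$. So the new problem satisfies Assumption~\ref{as:reg} with constants $(2\Lambda,\bar\eta/2)$. The proof of Proposition~\ref{pr:eval}(i) then applies, and Theorem~\ref{th:formula} concludes.
\end{proof}

When run with the constant $C_1(2\Lambda)$, our method is one of those considered in (ii). It is therefore optimal among them, up to $C^d$, on each problem of the theorem.

Suppose in addition that $\Delta(x,t)\geq\mu\|x-x^*(t)\|^2$ for an optimal trajectory $x^*$. This holds under the strong concavity assumption of \cite{AGL23}. Since $\int_{\R^d}(1+\|y\|^2)^{-n/2}dy=n\omega_n/2$, we get
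\[
\I(\eps)\leq\tfrac n2\,\mu^{-d/2}\,\eps^{-1/2}\ .
\]
The exponent $1/2$ cannot be improved on any problem of the theorem, because one graph already gives $\Sigma_2(\eps)\geq\frac12\eps^{-1/2}$. The formula also covers degenerate problems. If $\Delta$ is comparable to $\sum_i|x_i-x_i^*(t)|^{k_i}$ with $k_i\geq2$, a change of variables shows that the complexity is of order $\eps^{\sum_i1/k_i-(d+1)/2}$, for fixed $d$.

\section{Examples and Sharpness of the Exponents}\label{sec:examples}
In this section, constants may depend on $d$ and $s$. The lower bounds hold for all nested grids, whatever their thresholds. They rely on the following fact: a single trajectory outside $\Od_\eta$ can force a fine mesh on the whole of $\Od_\eta$.

\begin{lemma}\label{le:force}
Let $r=(20\eps)^{1/s}\leq1$. Suppose that some admissible process has a constant trajectory, a gap at most $9\eps$, and a graph at distance at least $r$ from $\Od_\eta$. Then every nested grid $S$ which is an $\eps$-certificate satisfies $|S|\geq C^{-1}\eps^{-n/s}\vol(\Od_\eta)$.
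\end{lemma}
\begin{proof}
Along this process $E_S\leq10\eps$, so $d_S<r$ during a time at least $1/2$. Hence at least $1/(4r)$ points of $S$ are at distance less than $r$ from the graph. They are outside $\Od_\eta$, so they belong to levels with $\eta_l>\eta$. Let $h$ be the smallest step among these levels. We claim that $h\leq24r$, and may suppose that $h\geq4r$. The points of such a level $l$ near the graph then have $h_l/2$-separated times, so there are at most $3/h_l$ of them. Summing over the levels gives $1/(4r)\leq6/h$, which proves the claim. The balls of radius $h$ centered at the points of the level of step $h$ cover $\Od_\eta$, and the result follows.
\end{proof}

We begin with a linear-quadratic problem having a singular arc. Let $d\geq2$, $s=2$, and let $X$ and $U$ be the closed unit balls of $\R^d$ and $\R^{d-1}$. Write $x=(x_1,x')$, and take
\[
f=(0,u)\ ,\qquad\ell=-\|x\|^2/20\ ,\qquad\phi_0=\phi_T=0\ .
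\]

\begin{proposition}\label{pr:lq}
For this problem and small $\eps$, $N(\eps)\leq C\eps^{-1/2}$. Every nested grid which is an $\eps$-certificate has at least $C^{-1}\eps^{-1/2-(d-1)/6}$ points.
\end{proposition}
\begin{proof}
Here $v^*=0$. For each dyadic $h\in[\sqrt\eps,1]$, take an $h/10$-net of $\{\|x\|\leq h\}\times[0,1]$, which has at most $C/h$ points. The union $S$ of these nets satisfies $d_S^2\leq\|x\|^2/20+\eps$ on $Z$, so it is an $\eps$-certificate.

Moving $x'$ towards $0$ at unit speed, in both directions of time, shows that
\[
x_1^2\leq20\,\Delta(x,t)\leq x_1^2+\|x'\|^3\ .
\]
Thus $\vol(\Od_\eps)\geq C^{-1}\eps^{1/2+(d-1)/3}$, and $\Od_\eps\subset\{|x_1|<r\}$ with $r=\sqrt{20\eps}$. The constant trajectory at $(2r,0)$ has gap $4\eps$. Apply Lemma~\ref{le:force} with $\eta=\eps$.
\end{proof}

In this example, near-optimal trajectories reach most points of $\Od_\eps$ only by brief excursions, so a coarse mesh is enough there. The largest loss is obtained by repeating this at every scale. The construction resembles the branched irrigation networks of \cite{BCM09}.

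\begin{theorem}\label{th:sharp}
Let $d\geq3$. Let $\sigma=s+1$, or let $s<2$ and $\sigma=1+s/2$. For each $\eps$ in a sequence tending to $0$, there is a problem with $\dot x=u$ and $\ell\in\Cs(2\kappa)$, satisfying Assumption~\ref{as:quad} in the second case, such that
\[
N(\eps)\leq C\eps^{-n/\sigma}\qquad\text{and}\qquad|S|\geq C^{-1}\eps^{-n/s}
\]
for every nested grid $S$ which is an $\eps$-certificate. In particular, the exponents of Proposition~\ref{pr:laminar} cannot be improved.
\end{theorem}
\begin{proof}
Let $X$ and $U$ be the closed unit ball, and $D$ the closed ball of radius $1/4$. For a large integer $m$, put $\tau=2^{-m}$. Define $\rho\leq\tau$ by $\rho^{\sigma-s}=\tau$, and let $\eta=\rho^\sigma=\tau\rho^s$. For $0\leq k\leq m$, set
\[
\tau_k=2^k\tau\ ,\qquad r_k=2^{2k/5}\rho\leq\tau_k\ ,\qquad\rho_k=2^{-11k/10}\rho\ ,
\]
and fix an $r_k/2$-net $Y_k$ of $D$.

\emph{Step 1. The network.} Given $(x,t)\in D\times[0,1]$, choose $y_k\in Y_k$ within $r_k/2$ of $x$, and put
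\[
t_k^+=\tau_k(\lceil t/\tau_k\rceil+3)\ ,\qquad t_k^-=\tau_k(\lfloor t/\tau_k\rfloor-3)\ .
\]
Consider the polygon joining $(x,t)$ and the points $(y_k,t_k^\pm)$ in the order of time. The two segments issued from $(x,t)$ are given rank $0$. The two segments joining indices $k-1$ and $k$ are given rank $k$. A segment of rank $k$ has duration between $\tau_k$ and $4\tau_k$, and displacement at most $r_k$. Since $\tau_m=1$, the polygon covers $[0,1]$. Its restriction to $[0,1]$ is an admissible trajectory in $D$.

As $(x,t)$ varies, there are at most $Cr_k^{-d}\tau_k^{-1}$ distinct segments of rank $k\geq1$. Indeed, this bounds the number of vertices of index $k$, and each is joined to at most $C$ vertices of index $k-1$. Let $S^0$ be the union of a $\rho$-net of $D\times[0,1]$ and of a $\rho_k$-net of each segment of rank $k\geq1$. As $2d/5>11/10$,
\[
|S^0|\leq C\sum_{k=0}^mr_k^{-d}\rho_k^{-1}=C\rho^{-n}\sum_{k=0}^m2^{k(11/10-2d/5)}\leq C\rho^{-n}\ .
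\]
Along each polygon, for a constant $C_0$,
\[
E_{S^0}\leq8\sum_{k=0}^m\tau_k\rho_k^s\leq C_0\,\eta\ ,\qquad\int_0^1\|\dot x\|^2\leq2\sum_{k=0}^m\frac{r_k^2}{\tau_k}\leq C_0\,\frac{\rho^2}\tau\ .
\]
In the second case, $\rho^2/\tau=\eta$.

\emph{Step 2. The problem.} Set $\eps=6C_0\eta$. Fix $e\in\R^d$ with $\|e\|=3/4$, and let $F=S^0\cup(\{0,e\}\times\R)$. Take
\[
V=-2\psi_F\ ,\qquad\phi_0(x)=-16\eps\|x\|^2\ ,\qquad\phi_T=0\ ,
\]
with $\ell=V$ in the first case and $\ell=V-\|u\|^2$ in the second. Every curve has a nonpositive reward, and the constant trajectory at $0$ has reward $0$. So $v^*=0$, and Assumption~\ref{as:quad} holds in the second case.

Let $S^*$ be the union of $S^0$ and of an $(\eps/2)^{1/s}$-net of $\{0,e\}\times[0,1]$. On $Z$, we have $d_{S^*}^s\leq2d_F^s+\eps\leq-V+\eps$, so $S^*$ is an $\eps$-certificate. Since $n/\sigma>1\geq1/s$, it has at most $C\eps^{-n/\sigma}$ points.

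\emph{Step 3. The nested grids.} Each polygon has gap at most $\eps+5C_0\eta<2\eps$, so $D\times[0,1]\subset\Od_{2\eps}$. Consider now an admissible process reaching $\{\|x\|\geq5/8\}$. If $\|x(0)\|\geq1/2$, its gap is at least $4\eps$. Otherwise, it spends a time at least $1/8$ in the shell $1/2\leq\|x\|\leq5/8$, where $d_F\geq1/8$, and its gap is at least $8^{-3}$. Hence $\Od_{2\eps}\subset\{\|x\|<5/8\}$ for large $m$. The constant trajectory at $e$ has gap $9\eps$, and its graph is at distance at least $1/8$ from $\Od_{2\eps}$. Lemma~\ref{le:force} concludes.
\end{proof}

By Proposition~\ref{pr:eval}, this is also a statement about methods reliable on $\Cs(3\kappa)$. On these problems, one such method makes $O(\eps^{-n/\sigma})$ evaluations. Any whose evaluation points form a nested grid makes at least $C^{-1}\eps^{-n/s}$, which is the order of a regular grid on the whole of $Z$.

\section{Conclusion}
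We compared grids refined in nested neighborhoods of the optimal trajectories with the smallest grid certifying the optimal value. Under Assumption~\ref{as:reg}, they are optimal on every problem, up to $C^d$. The forward and backward value functions then determine, through \eqref{eq:I}, both the number of evaluations and the arithmetic cost. When the Hamiltonian or the reward is less regular, trajectories can merge, and nested grids can lose a power of $1/\eps$ whose exponent is proportional to $d+1$. For $d\geq3$ and $s\in[1,2]$, we determined this exponent for general bounded dynamics and under Assumption~\ref{as:quad}. We have not studied the dependence of the constants on the horizon, nor randomized methods that are allowed a probability of error.

\end{document}
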